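# WHO WINS ON A NETWORK? VOTING, SELF-REFINEMENT, AND DEBATE UNDER ARBITRARY COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent answer-level theory orders majority voting (MV), self-refinement (SR), and multi-agent debate (MAD) under a matched call budget. It assumes that every agent listens uniformly to the whole group. We remove this assumption. For any number of answers, any interaction strength below one, and any weighted directed network, debate approaches a network-dependent equilibrium at an exponential rate independent of the network and its size. When no agent is dominant, the margin of this equilibrium and the baseline margin determine the strict ordering of the three methods. On doubly stochastic networks, debate accuracy is within $e^{-\Theta(N)}$ of its limit, where the earlier bound for $N$ fully connected agents was $O(N^{-1/2})$. We characterize exactly the network sequences on which the ordering holds, and those on which it can be read from the earlier scalar equilibrium. On $\Delta$-regular graphs the scalar equilibrium has error of sharp order $1/\Delta$, which can change the winner. The main theorem extends to groups of different models that rank answers by stability in the same order.

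## 1 INTRODUCTION

Voting (Wang et al., 2022), self-refinement (Madaan et al., 2023), and debate (Du et al., 2023) are three ways to spend a budget of language-model calls. Anonymous (2026) compares them in a model with two ingredients: the distribution of fresh answers, and the probability that each answer survives revision. Theorem 4.1 of that paper shows that two margins determine the ranking when there are many agents and many rounds.

That theorem concerns one communication pattern, in which an agent copies a uniformly chosen member of the group. Debate is also run on rings and other sparse networks (Li et al., 2024; Wang et al., 2026). There, answer counts no longer form a Markov chain, and neighbors stay correlated however large the group is. A large group might even remember its initial answers for arbitrarily many rounds. We therefore ask: *on which networks do two margins determine the ordering, and which margins are they?*

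Our contributions are as follows:

- **Complete eventual ordering on networks.** We prove the ordering for all networks without a dominant agent, with a finite-budget error bound. No assumption on connectivity, symmetry, or degree is needed. The earlier theorem is a special case.

- **Necessary and sufficient conditions.** The absence of a dominant agent is necessary. We also give an exact condition for the earlier scalar margin to remain valid, and determine the order of its error on regular graphs.

- **Forgetting on every network.** The main step is a coupling showing that agents forget the initial state exponentially fast, even under strong interaction. It covers different models with a common stability ranking, and we show that it can fail without one.

## 2 RELATED WORK

**Theory of Multi-Agent Debate.** The closest work is Anonymous (2026). We take from it the update rule, the scalar equilibrium, the four possible orderings, the bounds for MV and SR, and the unanimity argument that separates MV from MAD. Choi et al. (2025) analyze debate through martingale beliefs. Okawa (2026) studies biased consensus using mean-field spin dynamics.

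**Voter and Population Models.** With equally stable answers, debate is a synchronous noisy voter model (Granovsky & Madras, 1995). Ramadas (2014) proves logarithmic mixing of the noisy voter model on every graph. Becchetti et al. (2023) study opinion-dependent adoption without noise, and identify many opinions and general graphs as obstacles in the biased case. Unequal stability also resembles natural selection. Dawson & Greven (2011) use duality to prove ergodicity for spatial diffusions with finitely many types, selection, and mutation. We borrow the practice of tracing potential ancestors from population genetics (Krone & Neuhauser, 1997). Our induction over stability ranks gives a rate for a discrete system that is uniform over networks.

**Aggregation and Mean-Field Approximation.** Our condition on dominant agents is analogous to that of Golub & Jackson (2010) for linear averaging. Del Moral & Rio (2011) prove time-uniform exponential concentration for stable, fully connected particle systems. Keliger & Ráth (2024) bound mean-field errors on networks over bounded time intervals. We bound the error at stationarity, using a second-order expansion in the spirit of Gast (2017). One-sided mean-field bounds from positive correlations are familiar for epidemics (Simon & Kiss, 2017).

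## 3 PROBLEM SETTING

The answers are $[K]=\{1,\dots,K\}$, with $K\ge2$, and $g$ is correct. A fresh call has distribution $p$, with all $p_b>0$. Plurality ties are broken uniformly.

**Majority Voting.** MV returns a plurality of $T$ independent fresh calls.

**Self-Refinement.** SR makes one fresh call and $T-1$ revisions. When its answer is $a$, it redraws from $p$ with probability $\alpha_a^{\rm S}\in(0,1]$ and otherwise keeps $a$.

**Multi-Agent Debate.** A *network* is a row-stochastic $N\times N$ matrix $W$, with $N\ge2$. Agents begin with independent fresh calls. Given the current answers $x\in[K]^N$, they update independently according to

$$
P_i(b\mid x)=(1-\alpha_{x_i})\mathbf 1\{b=x_i\}+\alpha_{x_i}\Big[(1-\rho)p_b+\rho\sum_jW_{ij}\mathbf 1\{x_j=b\}\Big]. \tag{1}
$$

Here $\alpha_b\in(0,1]$ and $\rho\in[0,1)$. After $T_0-1$ updates, MAD returns a plurality of the $N$ answers. The *uniform network* $W_{ij}=1/N$ is the model of Anonymous (2026). We label answers from most to least stable and set

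$$
\alpha_1\le\dots\le\alpha_K,\qquad q:=(1-\rho)\alpha_1\min_bp_b\in(0,1/2].
$$

**Matched Model-Call Budget.** Each method uses $T=NT_0$ calls. The accuracies are $A_{\rm MV}(T)$, $A_{\rm SR}(T)$, and $A_{\rm MAD}(W,T_0)$.

**Network Statistics.** Let $\nu_k:=N^{-1}\mathbf 1^\top W^k$ be the law of a $k$-step walk from a uniformly chosen agent. Let $m_j:=\max_lW_{jl}$. For $\theta\in(0,1)$, define

$$
w_\theta:=(1-\theta)\sum_{k\ge0}\theta^k\nu_k,\qquad
\iota(W):=\max_jw_{1/2}(j),\qquad
\omega_\theta(W):=\sum_jw_\theta(j)m_j .
$$

The vector $w_\theta$ is PageRank. Thus $\iota$ is the largest influence of one agent on the group, and $\omega_\theta$ measures how much agents rely on a single source. Along a sequence of networks,

$$
\iota\to0\iff\max_j\nu_k(j)\to0\ \text{ for each }k,
\qquad
\omega_\theta\to0\iff\nu_km\to0\ \text{ for each }k. \tag{2}
$$

The second condition does not depend on $\theta$. When $N\to\infty$ it implies the first, because $\nu_{k+1}(j)\le\nu_km$.

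A graph defines a network by uniform choice of a neighbor. Doubly stochastic networks have $\iota=1/N$, and $\Delta$-regular graphs have $\omega_\theta=1/\Delta$. Growing graphs of bounded degree have $\iota\to0$, whereas stars do not.

## 4 THEORETICAL ANALYSIS

### 4.1 LONG-RUN DISTRIBUTIONS AND METHOD COMPARISON

**SR Stationary Distribution.** The stationary law of SR is $s_b^{\rm S}\propto p_b/\alpha_b^{\rm S}$, so $0<s_g^{\rm S}<1$.

**MAD Equilibrium Distributions.** Every transition of the debate chain has probability at least $q^N$. The chain therefore has a unique stationary law $\pi$. Its *network equilibrium* is

$$
u_b^W:=\frac1N\sum_i\pi(x_i=b).
$$

The *scalar equilibrium* of Anonymous (2026) is $u^\star_{\rho,b}\propto p_b/(\alpha_b-z)$, where $z\in[0,\alpha_1)$ is the unique solution of

$$
\sum_b\frac{\alpha_bp_b}{\alpha_b-z}=\frac1{1-\rho}. \tag{3}
$$

**Correct-Answer Margins.** The margin of a distribution $u$ is $u_g-\max_{b\ne g}u_b$. Write $d_p$, $d_W$, and $d_\rho^\star$ for the margins of $p$, $u^W$, and $u_\rho^\star$.

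**Theorem 4.1 (Complete eventual ordering on networks).**

*(a) There are $c,C,\kappa>0$, depending only on $K$ and $q$, such that every network with $d_W\ne0$ and every $T_0\ge C\log(2/|d_W|)$ satisfy*

$$
q^N\le\big|A_{\rm MAD}(W,T_0)-\mathbf 1\{d_W>0\}\big|\le K\exp\Big(-\frac{c\,|d_W|^\kappa}{\iota(W)}\Big). \tag{4}
$$

*(b) Suppose $d_p\ne0$, and let $\delta>0$. There are $\iota_0>0$ and $T_{0,\min}<\infty$, depending only on $\delta$ and the model parameters, such that Table 1 holds whenever $|d_W|\ge\delta$, $\iota(W)\le\iota_0$, and $T_0\ge T_{0,\min}$.*

Table 1: Ordering on a network under $T=NT_0$ calls.

| Baseline margin | Network margin | Strict ordering |
|---|---|---|
| $d_p>0$ | $d_W>0$ | MV > MAD > SR |
| $d_p>0$ | $d_W<0$ | MV > SR > MAD |
| $d_p<0$ | $d_W>0$ | MAD > SR > MV |
| $d_p<0$ | $d_W<0$ | SR > MAD > MV |

For the converse, fix networks $W_n$ whose sizes tend to infinity. Call a sequence of margins $D_n$ *valid* if, whenever $T_{0,n}\to\infty$, we have $A_{\rm MAD}(W_n,T_{0,n})-\mathbf 1\{D_n>0\}\to0$ and Table 1 eventually holds with $D_n$ in place of $d_W$.

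**Theorem 4.2 (Exact conditions on the network).**

*(a) The margins $d_{W_n}$ are valid for all parameters with $d_p\ne0$ and $\liminf_n|d_{W_n}|>0$ if and only if $\iota(W_n)\to0$.*

*(b) The scalar margin $d_\rho^\star$ is valid for all parameters with $d_p\ne0$ and $d_\rho^\star\ne0$ if and only if $\omega_{1/2}(W_n)\to0$.*

*If either network condition fails, the corresponding ordering fails infinitely often for some question with $K=2$.*

**Interpretation.** The uniform network has $\iota=\omega_\theta=1/N$, and Proposition 4.4 below gives $d_W=d_\rho^\star+O(1/N)$. Taking $\delta=|d_\rho^\star|/2$ recovers the theorem of Anonymous (2026). Its error bound was $O(\chi^{T_0}+N^{-1/2})$ for some $\chi<1$. Equation (4) replaces this by $e^{-\Theta(N)}$ after a number of rounds independent of $N$. The same rate holds on all doubly stochastic networks with margin bounded away from zero, including rings and collections of separate small teams.

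### 4.2 PROOF OVERVIEW

The argument rests on the following estimate, which places no condition on $W$.

**Lemma 4.3 (Uniform forgetting).** *Let $\gamma:=(q/3)^{K-1}$. On any network, two debates with arbitrary initial answers can be coupled so that, after $t$ updates,*

$$
\max_i\Pr(X_{i,t}\ne Y_{i,t})\le4Ke^{-\gamma t}. \tag{5}
$$

A direct one-step estimate gives the factor $1-\alpha_1+\rho\alpha_K$, which can exceed one. We instead trace each disagreement backward in time.

In a single debate, the ancestry of an answer is short. Even given the entire answer history, each ancestor was a fresh draw with probability at least $q$. A disagreement can outlast both of its original answers, however, because the two debates redraw at different times. We follow the *more stable* of the two disagreeing answers. Either the disagreement passes to that answer's parent, or it arose from a disagreement between two answers of strictly higher label. The second event can occur fewer than $K$ times, which permits an induction on labels (Appendix B.1).

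By Lemma 4.3, the conditional mean of the final answer shares, given the state $O(\log(2/|d_W|))$ rounds earlier, is close to $u^W$. A bounded-differences argument over those last rounds then gives (4).

### 4.3 HOW THE NETWORK CHANGES THE LEADING ANSWER

**Proposition 4.4 (Error of the scalar equilibrium).** *There are $C<\infty$ and $\theta\in(0,1)$, depending only on $p,\alpha,\rho$, such that every network satisfies*

$$
|d_W-d_\rho^\star|\le\|u^W-u_\rho^\star\|_1\le C\omega_\theta(W).
$$

For two answers the error has a definite sign. Put $\sigma_j:=\sum_lW_{jl}^2$.

**Proposition 4.5 (Effect of sparse communication).** *Let $K=2$, $s:=\alpha_2-\alpha_1>0$, and $\rho>0$. Set $\beta:=\min\{s(1-\rho)p_2,\rho\alpha_1\}$. Every network satisfies*

$$
u^\star_{0,1}\le u_1^W\le u^\star_{\rho,1}-\frac{s\rho\beta^2q}{2}\sum_{k\ge0}\beta^k\,\nu_k\sigma. \tag{6}
$$

*The first inequality is an equality for $W=I$.*

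In this binary setting, $u^\star_{\rho,1}-u_1^W=\Theta(1/\Delta)$ uniformly over $\Delta$-regular graphs. The shift can change the winner. For every $\Delta$, there are parameters for which MAD wins on large uniform networks and SR wins on all large $\Delta$-regular graphs (Appendix B.5).

Equation (6) also places $d_W$ between $d_0^\star$ and $d_\rho^\star$. If these have the same strict sign, the eventual ordering is the same on all networks with small $\iota$. If they have opposite signs, it depends on the network.

**Computing the network margin.** An agent's answer after $L$ updates can be simulated by tracing at most $2^{L+1}$ potential ancestors. By (5), $L=O(\log(1/\varepsilon))$ makes the bias at most $\varepsilon$. Sampling agents uniformly therefore estimates $d_W$ to accuracy $\varepsilon$, with fixed confidence, using $\mathrm{poly}(1/\varepsilon)$ draws from rows of $W$. This number does not depend on $N$.

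**Fixed number of agents.** A union bound in (5) puts $A_{\rm MAD}(W,T_0)$ within $4KNe^{-\gamma(T_0-1)}$ of its stationary value. Debate thus mixes in $O(\log N)$ rounds on every network, including those with dominant agents.

## 5 MIXED DEBATE

A debate may use several different models.

**Definition 5.1 (Mixed group).** *Agent $i$ uses its own parameters $p^{(i)},\alpha^{(i)},\rho_i$ for initialization and in (1). The constant $q>0$ now denotes a lower bound on all products $(1-\rho_i)\alpha^{(i)}_ap^{(i)}_b$. The group has a common stability ranking if, under one labeling of the answers, $\alpha_1^{(i)}\le\dots\le\alpha_K^{(i)}$ for every $i$. MV and SR use fixed parameters $p,\alpha^{\rm S}$.*

**Theorem 5.2 (Mixed groups).** *Lemma 4.3 and Theorem 4.1 hold for mixed groups with a common stability ranking. Without a common ranking, uniform forgetting can fail. There are three fixed models with $K=3$ and $q>0$, and a family of doubly stochastic networks of these models, for which no bound that is independent of $N$ and tends to zero can replace the right side of (5).*

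**Interpretation.** Agents may differ in quality, in their response to peers, and in how often they revise. Fresh draws alone do not guarantee uniform forgetting. When stability rankings rotate around a cycle, the equilibrium can be unstable (Appendix C).

## 6 DISCUSSION AND CONCLUSION

The network margin orders voting, self-refinement, and debate for all nondegenerate parameters exactly when no agent is dominant. The scalar margin does so exactly when agents also spread their attention over many sources.

These results concern the answer-level model, and we report no experiments. Like the earlier theorem, they exclude zero margins. Our constants $\gamma$ and $\kappa$ deteriorate quickly with $K$, and their optimal values remain open.

## A AUXILIARY RESULTS

In the appendices, $t$ counts updates, so the initial state is $X_0$ and the final vote uses $X_{T_0-1}$. We write $P$ for the debate transition operator and $\|\cdot\|$ for the $\ell_1$ norm. Appendices A.2, B.1, and B.2 allow mixed groups with a common stability ranking.

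### A.1 Independent voting and self-refinement

**Lemma A.1** (Anonymous, 2026). *If $d_p\ne0$, then*

$$
|A_{\rm MV}(T)-\mathbf 1\{d_p>0\}|\le Ke^{-Td_p^2/2},\qquad
|A_{\rm SR}(T)-s_g^{\rm S}|\le(1-\min_b\alpha_b^{\rm S})^{T-1}.
$$

*Proof.* Apply Hoeffding's inequality to the vote difference between $g$ and each rival if $d_p>0$, and between $g$ and a leading rival if $d_p<0$. Two SR chains can be coupled to make the same fresh draw with probability at least $\min_b\alpha_b^{\rm S}$ at each step. Start one of them from $s^{\rm S}$. □

### A.2 The debate update and its ancestry

For each agent $i$ and update $t$, take independent variables

$$
U_{i,t}\sim{\rm Unif}[0,1],\quad B_{i,t}\sim{\rm Bernoulli}(\rho_i),\quad J_{i,t}\sim W_{i\cdot},\quad Z_{i,t}\sim p^{(i)}.
$$

An agent holding $a$ makes one of three moves:

- If $U_{i,t}>\alpha_a^{(i)}$, it *retains* $a$. The parent of $(i,t)$ is $(i,t-1)$.
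- If $U_{i,t}\le\alpha_a^{(i)}$ and $B_{i,t}=1$, it *copies* agent $J_{i,t}$. The parent is $(J_{i,t},t-1)$.
- Otherwise it takes the *fresh* answer $Z_{i,t}$ and has no parent.

This realizes (1). We couple debates by using the same variables in each.

**Lemma A.2 (Short ancestry).** *For any initial state and $0\le\ell\le t$, the probability that $(i,t)$ has $\ell$ successive ancestors is at most $(1-q)^\ell$.*

*Proof.* Let $M_{j,r}$ record the move at $(j,r)$, including the agent copied, if any. The joint probability of all answers and moves through time $t$ is a product over $(j,r)$. Each factor depends only on $M_{j,r}$, $X_{j,r}$, and $X_{r-1}$. Conditional on $X_0,\dots,X_t$, the moves are therefore independent, and

$$
\Pr(M_{j,r}=\text{fresh}\mid X_0,\dots,X_t)
=\frac{\alpha^{(j)}_{X_{j,r-1}}(1-\rho_j)\,p^{(j)}_{X_{j,r}}}{P_j(X_{j,r}\mid X_{r-1})}\ge q .
$$

The ancestor at time $r$ is determined by moves at later times. Hence each backward step ends the line with conditional probability at least $q$. □

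For $b\ne g$, define $f_b(x):=N^{-1}\sum_i(\mathbf 1\{x_i=g\}-\mathbf 1\{x_i=b\})$.

**Lemma A.3 (Concentration over $L$ updates).** *From any initial state $x$, for $\varepsilon>0$ and either sign,*

$$
\Pr\big(\pm[f_b(X_L)-P^Lf_b(x)]\ge\varepsilon\big)\le\exp\Big(-\frac{\varepsilon^2}{6^L\iota(W)}\Big).
$$

*Proof.* Let $o_j(f)$ be the largest change in $f$ caused by changing coordinate $j$. If two states differ only at $j$, an agent $i\ne j$ can disagree after one coupled update only if $J_{i,1}=j$. Thus $o(Pf)\le o(f)(I+W)$ as row vectors. Since $o(f_b)\le2\nu_0$,

$$
o(P^rf_b)\le2\sum_{k=0}^r\binom rk\nu_k .
$$

The entries on the right sum to $2^{r+1}$. Each is at most $4\cdot3^r\iota$, because $\nu_k(j)\le2^{k+1}\iota$. Consequently,

$$
\sum_{r<L}\sum_jo_j(P^rf_b)^2\le\sum_{r<L}8\cdot6^r\iota\le2\cdot6^L\iota .
$$

A function $f$ of independent coordinates satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\exp(\lambda^2\sum_jo_j(f)^2/8)$ (McDiarmid, 1989). Apply this conditionally to each increment of the martingale $P^{L-t}f_b(X_t)$, $0\le t\le L$. The total increment has moment generating function at most $\exp(\lambda^26^L\iota/4)$. Chernoff's bound completes the proof. □

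### A.3 The mean-field map on a network

Here all agents have the same parameters. Write $u^\star=u_\rho^\star$ and $\Sigma=\sum_bp_b/(\alpha_b-z)$. Equation (3) gives $\alpha\cdot u^\star=1/((1-\rho)\Sigma)$ and $1+z\Sigma=1/(1-\rho)$. Hence

$$
z=\rho\,\alpha\cdot u^\star,\qquad(\alpha_b-z)u_b^\star=(1-\rho)(\alpha\cdot u^\star)p_b. \tag{7}
$$

Let $\mathcal P$ be the probability simplex on $[K]$. For $Q\in\mathcal P$, define the stochastic matrix $R[Q]_{ab}:=(1-\alpha_a)\mathbf 1\{a=b\}+\alpha_aQ_b$. Every row dominates $\alpha_1Q$, so

$$
\|vR[Q]\|\le(1-\alpha_1)\|v\|\quad\text{whenever }\textstyle\sum_bv_b=0. \tag{8}
$$

Define $G:\mathcal P^N\to\mathcal P^N$ by

$$
G(u)_i:=u_iR[Q_i(u)],\qquad Q_i(u):=(1-\rho)p+\rho(Wu)_i .
$$

Identifying answers with vertices of $\mathcal P$, we have $G(x)_i=P_i(\cdot\mid x)$.

**Lemma A.4 (Global attraction).** *For all $u\in\mathcal P^N$ and $n\ge1$,*

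$$
\max_i\|G^n(u)_i-u^\star\|\le(2/q)(1-q)^{n-1}.
$$

*Proof.* Put $Q^\star=(1-\rho)p+\rho u^\star$. By (7), $u^\star R[Q^\star]=u^\star$, and so

$$
G(u)_i-u^\star=(u_i-u^\star)R[Q^\star]+\rho(\alpha\cdot u_i)\sum_jW_{ij}(u_j-u^\star).
$$

The share of the most stable answer satisfies

$$
G(u)_{i,1}\ge(1-\alpha_1)u_{i,1}+\rho(\alpha\cdot u_i)\sum_jW_{ij}u_{j,1}+q .
$$

Suppose $\|u_j-u^\star\|\le\Gamma u_{j,1}$ for every $j$. These two displays and (8) give

$$
\|G(u)_i-u^\star\|\le\Gamma\,(G(u)_{i,1}-q)\le\Gamma(1-q)\,G(u)_{i,1}.
$$

After one application of $G$, the supposition holds with $\Gamma=2/q$. Iterating proves the lemma. □

## B PROOFS OF THEOREMS 4.1 AND 4.2

### B.1 Uniform forgetting

*Proof of Lemma 4.3.* Use the coupling of Appendix A.2. Define the *level* $\Lambda_{i,t}$ to be $\min\{X_{i,t},Y_{i,t}\}$ if the two answers differ, and $0$ otherwise.

**Claim.** *Suppose $t\ge1$ and $X_{i,t}=a<Y_{i,t}$. Then either $\Lambda_{i,t-1}>a$, or $(i,t)$ has a parent $(j,t-1)$ in $X$ with $X_{j,t-1}=a<Y_{j,t-1}$.*

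There are four cases.

1. *Both debates retain.* The second alternative holds with $j=i$.
2. *Both redraw.* A fresh draw would make them agree, so both copy $J_{i,t}$. The second alternative holds with $j=J_{i,t}$.
3. *Only $Y$ redraws.* Then $X_{i,t-1}=a$ and $\alpha_a^{(i)}<U_{i,t}\le\alpha^{(i)}_{Y_{i,t-1}}$. The ranking gives $Y_{i,t-1}>a$, so the second alternative holds with $j=i$.
4. *Only $X$ redraws.* The ranking gives $X_{i,t-1}>Y_{i,t-1}=Y_{i,t}>a$. The first alternative holds.

This proves the claim. It also holds with $X$ and $Y$ exchanged.

Let $D_k(t)$ be the maximum of $\Pr(\Lambda_{i,t}\ge k)$ over agents and initial pairs. The Markov property makes $D_k$ nonincreasing in $t$. Also $D_K=0$, since the smaller of two distinct labels is less than $K$.

Fix $i$, $1\le k<K$, and $0\le\ell\le t$. Define sets of potential ancestors by

$$
\mathcal C_0=\{i\},\qquad\mathcal C_{r+1}=\mathcal C_r\cup\{J_{j,t-r}:j\in\mathcal C_r\}.
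$$

Then $|\mathcal C_r|\le2^r$. The set $\mathcal C_r$ uses only variables from updates $t-r+1,\dots,t$, so it is independent of $(X_{t-r-1},Y_{t-r-1})$.

On the event $\Lambda_{i,t}\ge k$, apply the claim repeatedly in the debate that holds the smaller label. Either $(i,t)$ has $\ell$ successive ancestors in that debate, or $\Lambda_{j,t-r-1}\ge k+1$ for some $r<\ell$ and $j\in\mathcal C_r$. Lemma A.2, applied to each debate separately, and a union bound give

$$
D_k(t)\le2(1-q)^\ell+\sum_{r<\ell}2^rD_{k+1}(t-r-1)\le2e^{-q\ell}+2^\ell D_{k+1}(t-\ell). \tag{9}
$$

Set $\gamma_n=(q/3)^n$. We show by induction that $D_{K-n}(t)\le4ne^{-\gamma_nt}$ for all $t$ and $0\le n\le K-1$. The case $n=0$ is $D_K=0$. For the step from $n$ to $n+1$, take $\ell=\lfloor\gamma_nt/3\rfloor$ in (9). Since $q\le1/2$ and $\gamma_n\le1$,

$$
2e^{-q\ell}\le4e^{-\gamma_{n+1}t},\qquad
2^\ell e^{-\gamma_n(t-\ell)}\le e^{2\ell-\gamma_nt}\le e^{-\gamma_nt/3}\le e^{-\gamma_{n+1}t}.
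$$

This completes the induction. The case $n=K-1$ gives (5). □

### B.2 Complete eventual ordering

*Proof of Theorem 4.1.* (a) Put $d=|d_W|\le1$ and $L=\lceil\gamma^{-1}\log(16K/d)\rceil$. Choose $C$, depending only on $K$ and $q$, so that $L+1\le C\log(2/d)$ for all $d\in(0,1]$. Coupling with a stationary debate gives, for every $x$,

$$
|P^Lf_b(x)-(u_g^W-u_b^W)|\le8Ke^{-\gamma L}\le d/2 .
$$

Condition on the state $L$ updates before the final vote. If $d_W>0$, an incorrect decision requires $f_b\le0$ for some $b\ne g$, while each $f_b$ has conditional mean at least $d/2$. If $d_W<0$, a correct decision requires $f_b\ge0$ for a fixed leading rival $b$ of $u^W$, whose conditional mean is at most $-d/2$. In either case Lemma A.3 bounds the probability by

$$
K\exp\Big(-\frac{d^2}{4\cdot6^L\iota(W)}\Big).
$$

Since $6^L\le6(16K/d)^{(\log6)/\gamma}$, the upper bound in (4) holds with $\kappa=2+(\log6)/\gamma$.

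The final round is unanimous for any specified answer with probability at least $q^N$. Therefore

$$
q^N\le A_{\rm MAD}\le1-q^N, \tag{10}
$$

which gives the lower bound.

(b) Let $\eta=\min\{s_g^{\rm S},1-s_g^{\rm S}\}/3$. By (a) and Lemma A.1, we can choose $\iota_0$ and $T_{0,\min}$ so that the accuracies of MV, SR, and MAD are within $\eta$ of $\mathbf 1\{d_p>0\}$, $s_g^{\rm S}$, and $\mathbf 1\{d_W>0\}$, respectively. This gives every comparison involving SR.

Also require $T_{0,\min}>2d_p^{-2}\log(K/q)$. Then

$$
|A_{\rm MV}(NT_0)-\mathbf 1\{d_p>0\}|<K(q/K)^N\le q^N .
$$

By (10), MV is strictly above MAD when $d_p>0$ and strictly below it when $d_p<0$. □

### B.3 Error of the scalar equilibrium

*Proof of Proposition 4.4.* The first inequality follows from the definition of a margin. For the second, constants $C$ may change from line to line but depend only on $p,\alpha,\rho$.

Let $\zeta=(z+\alpha_1)/2$ and $H=(1-\alpha_1)I+\zeta W$. The row sums of $H$ equal $\lambda:=1-\alpha_1+\zeta<1$. Write $u(n)=G^n(u)$. By Lemma A.4 and (7), there is $n_0$, independent of $W$ and $u$, such that $\rho\,\alpha\cdot u_i(n)\le\zeta$ for all $i$ and all $n\ge n_0$.

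*Derivative bounds.* Perturb only coordinate $k$ of $u\in\mathcal P^N$, in a direction with sum zero and norm at most two. Let $a(n)$ and $b(n)$ be the first and second directional derivatives of $u(n)$. Each $a_i(n)$ and $b_i(n)$ has sum zero. Differentiating the quadratic map $G$ gives

$$
a(n+1)=\mathcal L_na(n),\qquad
b_i(n+1)=(\mathcal L_nb(n))_i+2\rho\,(\alpha\cdot a_i(n))\,(Wa(n))_i,
$$

where $(\mathcal L_nv)_i=v_iR[Q_i(u(n))]+\rho(\alpha\cdot u_i(n))(Wv)_i$.

By (8), $\|(\mathcal L_nv)_i\|\le\sum_jH_{ij}\|v_j\|$ for $n\ge n_0$ when all $v_j$ have sum zero. For $n<n_0$ the same bound holds with an extra factor $1/\zeta$. Thus $\|a_i(n)\|\le C(H^n)_{ik}$. Since $b(0)=0$ and $(WH^r)_{lk}=(H^rW)_{lk}\le(H^rm)_l$,

$$
\|b_i(n)\|\le C\sum_{r<n}\sum_l(H^{n-1-r})_{il}\,(H^r)_{lk}\,(H^rm)_l . \tag{11}
$$

The right side does not depend on $u$. For $n\ge1$, its sum over $k$ is $C\sum_{r<n}\lambda^r(H^{n-1}m)_i$, which is at most a constant times $(H^{n-1}m)_i$.

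*Comparison with the chain.* Given $X_0=x$, the coordinates of $X_1$ are independent with mean $G(x)$. Replace them by their means one at a time, as in Lindeberg's method, and apply Taylor's formula at each replacement. The first-order terms have mean zero, and (11) bounds the remainders. For $n\ge1$ this gives

$$
\big\|\mathbb E_x[G^n(X_1)_i]-G^{n+1}(x)_i\big\|\le C(H^{n-1}m)_i .
$$

For $n=0$ the left side is zero. Average over $x\sim\pi$, so that $X_1\sim\pi$ as well, and sum over $n$. The differences telescope, and Lemma A.4 identifies the limit. With $\theta=\zeta/\alpha_1\in(0,1)$,

$$
\|\pi(x_i=\cdot)-u^\star\|\le C\big((I-H)^{-1}m\big)_i=\frac C{\alpha_1}\sum_{k\ge0}\theta^k(W^km)_i .
$$

Averaging over $i$ proves the proposition. □

### B.4 Sparse communication with two answers

*Proof of Proposition 4.5.* In this proof, $x_i\in\{0,1\}$ indicates that agent $i$ holds answer 1. Its probability of holding answer 1 after an update is $h_i(x)=F(x_i,(Wx)_i)$, where

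$$
F(a,v)=(1-\alpha_1)a+(\alpha_2-sa)\big((1-\rho)p_1+\rho v\big).
$$

Because $1-\alpha_1\ge s$, on $[0,1]^2$ we have

$$
\partial_aF\ge s(1-\rho)p_2\ge\beta,\qquad\partial_vF\ge\rho\alpha_1\ge\beta. \tag{12}
$$

*Covariances.* Realize the chain from a fixed state as $X_{i,t}=\mathbf 1\{V_{i,t}>1-h_i(X_{t-1})\}$, with independent uniforms $V_{i,t}$. Each $X_{i,t}$ is nondecreasing in these uniforms. Harris's inequality states that bounded nondecreasing functions of independent variables have nonnegative covariance (Harris, 1960). Letting $t\to\infty$, nondecreasing functions have nonnegative covariance under $\pi$.

By (12), both $h_i-\beta W_{ij}x_j$ and $h_j-\beta x_j$ are nondecreasing. Also ${\rm Var}_\pi(x_j)\ge q(1-q)\ge q/2$. For $i\ne j$, stationarity and conditional independence now give

$$
{\rm Cov}_\pi(x_i,x_j)={\rm Cov}_\pi(h_i,h_j)\ge\beta^2W_{ij}{\rm Var}_\pi(x_j)\ge\beta^2qW_{ij}/2 .
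$$

The final bound also holds for $i=j$. Therefore $c_i:={\rm Cov}_\pi(x_i,(Wx)_i)\ge\beta^2q\sigma_i/2$.

*Upper bound.* Let $y_i=\mathbb E_\pi x_i$. Stationarity gives

$$
y_i=F(y_i,(Wy)_i)-s\rho c_i. \tag{13}
$$

Thus $y$ lies below its image under the mean-field map, which is monotone by (12). Iterating that map and using Lemma A.4 gives $e_i:=u^\star_{\rho,1}-y_i\ge0$. Subtract (13) from $u^\star_{\rho,1}=F(u^\star_{\rho,1},u^\star_{\rho,1})$ and use (12) to obtain $e\ge\beta We+s\rho c$. Hence $e\ge s\rho\sum_k\beta^kW^kc$. Averaging over agents gives the upper bound in (6).

*Lower bound.* Choose $i$ minimizing $y_i$. Its stationary flows out of and into answer 1 are equal:

$$
\alpha_1\Big[(1-\rho)p_2y_i+\rho\sum_jW_{ij}\pi(x_i=1,x_j=0)\Big]
=\alpha_2\Big[(1-\rho)p_1(1-y_i)+\rho\sum_jW_{ij}\pi(x_i=0,x_j=1)\Big].
$$

Each probability on the right exceeds its counterpart on the left by $y_j-y_i\ge0$. Since $\alpha_2>\alpha_1$, it follows that $\alpha_1p_2y_i\ge\alpha_2p_1(1-y_i)$. This is equivalent to $y_i\ge u^\star_{0,1}$. For $W=I$ both sums vanish, and equality holds at every agent. □

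### B.5 Exact conditions on the network

*Proof of Theorem 4.2.* Sufficiency in (a) follows from Theorem 4.1. In (b), the condition $\omega_{1/2}\to0$ implies $\iota\to0$ and, by (2) and Proposition 4.4, $d_{W_n}\to d_\rho^\star$. Theorem 4.1 again applies.

For necessity take $K=2$ and $g=1$. Let $\mu$ be the final share of answer 1. By choosing $\alpha^{\rm S}$ we can make $s_g^{\rm S}$ arbitrarily close to one without affecting debate. It therefore suffices to find parameters whose margin predicts MAD > SR, although $A_{\rm MAD}$ stays bounded away from one along a subsequence.

*Necessity in (a).* Suppose $\iota\not\to0$. By (2), there are $k$, $\eta>0$, and a subsequence on which $\max_j\nu_k(j)\ge\eta$. Put $v=4^{-k}\eta^2/16$ and choose

$$
\alpha=(1,1),\qquad\rho=1/2,\qquad p_1=1/2+v/4 .
$$

Every agent has marginal law $p$ at all times, so $d_W=d_p=v/2>0$. The variables $\xi_{i,t}=\mathbf 1\{X_{i,t}=1\}-p_1$ satisfy $\mathbb E[\xi_{t+1}\mid X_t]=W\xi_t/2$. For $t=T_0-1>k$ and $Z=\mu-p_1$, this gives

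$$
\mathbb E[Z\mid X_{t-k}]=2^{-k}\nu_k\xi_{t-k}.
$$

Given $X_{t-k-1}$, the coordinates of $\xi_{t-k}$ are independent, each with variance at least $1/16$. Hence $\mathbb EZ^2\ge v$. Since $\mathbb EZ=0$ and $|Z|\le1$,

$$
v/2\le\mathbb E|Z|/2=\mathbb E\max\{-Z,0\}\le v/4+\Pr(Z<-v/4).
$$

The last event is $\mu<1/2$. Thus $A_{\rm MAD}\le1-v/4$ along the subsequence.

*Necessity in (b).* Suppose $\omega_{1/2}\not\to0$. Since $\nu_k\sigma\ge(\nu_km)^2$, there are $k$, $\eta>0$, and a subsequence on which $\nu_k\sigma\ge\eta$. Take $\alpha=(1/2,1)$, $\rho=1/2$, and $p_1\in[1/6,1/4]$. Throughout this range, $\beta\ge3/16$ and $q\ge1/24$. By (6), there is $\eta'>0$, independent of $p_1$, such that

$$
u_1^{W_n}\le u^\star_{\rho,1}-\eta'
$$

along the subsequence.

The fixed-point equation $F(u,u)=u$ becomes $p_1=u^2/(2-u)$. Hence $u^\star_{\rho,1}$ increases continuously with $p_1$ and equals $1/2$ at $p_1=1/6$. Choose $p_1$ so that $1/2<u^\star_{\rho,1}<(1+\eta')/2$. Then $d_p<0<d_\rho^\star$, while $d_{W_n}\le-\eta'$. Markov's inequality and Lemma 4.3 give

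$$
A_{\rm MAD}\le\Pr(\mu\ge1/2)\le2\mathbb E\mu\le1-\eta'+o(1)
$$

along the subsequence. □

Every $\Delta$-regular graph has $\nu_0\sigma=1/\Delta$ and $\iota=1/N$. The last construction and Theorem 4.1 therefore give the change of winner stated in Section 4.3.

## C PROOFS FOR MIXED DEBATE

*Proof of Theorem 5.2.* Appendices A.2, B.1, and B.2 prove the positive statement. We now construct the counterexample.

*Construction.* Index answers by $\mathbb Z_3$. Let $(Sv)_c=v_{c-1}$, and let $\circ$ denote the coordinatewise product. Take $p$ uniform and set

$$
v=(\tfrac12,\tfrac14,\tfrac14),\qquad Q=(1-\rho)p+\rho Sv,\qquad h_c=Q_c/v_c,\qquad\alpha_c=h_c/2\in(0,1].
$$

Let $n$ be a multiple of three, and arrange $n$ groups of $M$ agents in a cycle. An agent in group $j\in\mathbb Z_n$ listens uniformly to group $j-1$. It uses $p$ and $\rho$, and redraws answer $b$ with probability $\alpha_{b+j}$. There are three models, and the network is doubly stochastic.

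Let $y_{j,c}$ be the share of group $j$ holding answer $c-j$. The conditional mean of the next shares is the polynomial map

$$
y_j\longmapsto(1-\alpha)\circ y_j+(\alpha\cdot y_j)\big[(1-\rho)p+\rho Sy_{j-1}\big]. \tag{14}
$$

Conditional variances are $O(1/M)$. As $M\to\infty$, the shares therefore follow the iterates of (14) over every fixed number of updates. The state $y_j\equiv v$ is an interior fixed point.

*Instability.* Consider perturbations $w^{-j}x$ of group $j$, where $w^n=1$ and $x$ lies in the complex plane $\sum_cx_c=0$. The derivative of (14) acts on $x$ as

$$
I+\tfrac12(E+\rho wS),\qquad Ex:=-h\circ x+(h\cdot x)Q .
$$

First set $\rho=1$, so that $Q=(\frac14,\frac12,\frac14)$ and $h=(\frac12,2,1)$. The range of $E$ lies in the plane. Its trace there is thus $-\tau$, where $\tau=\sum_ch_c(1-Q_c)=17/8$. On the same plane, $S$ has trace $-1$ and determinant $1$.

For either primitive cube root of unity $\varphi$, put $\psi=\sum_cv_c\varphi^c$ and $x_c=v_c(\varphi^c-\psi)$. This is a nonzero vector in the plane, and

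$$
(Ex)_c=-Q_c(\varphi^c-\varphi\psi)=-\varphi(Sx)_c .
$$

The monic quadratic $\det(E+wS)$ consequently equals $w^2+w+1$. The eigenvalues of $E+wS$ solve

$$
\lambda^2+(\tau+w)\lambda+w^2+w+1=0 .
$$

Take $\varphi=e^{2\pi\mathrm i/3}$ and $w=\varphi e^{-\mathrm i\varepsilon}$. At $\varepsilon=0$, zero is a simple root. Implicit differentiation gives

$$
\lambda'(0)=-\frac{\sqrt3\,\varphi}{\tau+\varphi},\qquad
\operatorname{Re}\lambda'(0)=\frac{\sqrt3\,(\tau/2-1)}{|\tau+\varphi|^2}>0 .
$$

Fix a sufficiently large multiple $n$ of three and take $\varepsilon=2\pi/n$. Then $w^n=1$ and $|1+\lambda/2|>1$. By continuity, an eigenvalue of modulus greater than one persists for some $\rho<1$. Fix this $\rho$, so that $q>0$. A fixed point of a smooth map with such an eigenvalue is not Lyapunov stable.

*Conclusion.* Suppose a bound $\epsilon(t)\to0$, independent of $M$, could replace the right side of (5). Compare a debate with arbitrary limiting initial shares to one whose initial shares tend to $y_j\equiv v$, and let $M\to\infty$. After $t$ iterations of (14), every group would be within $2\epsilon(t)$ of $v$, whatever the starting point. This uniform attraction, together with continuity of each finite iterate, would make the fixed point Lyapunov stable. This is a contradiction. □
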